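\documentclass[reqno]{amsart}
\usepackage{natbib}
\usepackage{amssymb}
\renewcommand{\cite}{\citet}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}

\title[Time exponents for Metropolis and annealing]{Sharp Time Exponents for the Metropolis Algorithm and Simulated Annealing over Erd\H{o}s-R\'enyi Graphs of Large Mean Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Metropolis algorithm, simulated annealing, greedy exploration, large deviations, independent sets, Erd\H{o}s-R\'enyi graphs}

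\begin{abstract}
We determine, at the logarithmic scale, the time that the Metropolis algorithm needs to outgrow the greedy independent set of an Erd\H{o}s-R\'enyi graph $G(N,p)$ with $p\le 1/2$ and large mean degree $c=Np$. Let $n=\log c/\log\frac1{1-p}$ be the first-order greedy size and let $V=n\log c$. Started from the empty set at fugacity $c^\beta$, $\beta\ge0$, the chain reaches size $(1+h)n$, $0<h<1$, in time $e^{\Theta V}$, where $\Theta=\beta h$ for $h\le\beta$ and $\Theta=(h^2+\beta^2)/2$ for $h\ge\beta$. This is an explicit transform of the large deviation rate $h^2/2$ of the greedy algorithm. We also find the size of the chain at each time $e^{\tau V}$ and its mixing exponents. For simulated annealing with any non-adaptive, non-decreasing schedule of fugacities between $1$ and a fixed power of $c$, visiting size $(1+h)n$ takes time at least $e^{h^2V/2}$, the cost of restarting the greedy algorithm. Having that size at a prescribed final time takes $e^{h^2V}$, the square of this cost. Both bounds are attained. All exponents hold as $N\to\infty$, up to an error that tends to zero as $c$ grows.
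\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $G$ be a graph on $N$ vertices. There are two elementary ways of searching for a large independent set of $G$. The \emph{greedy algorithm} starts from the empty set and, as long as it can, inserts a uniformly chosen vertex that keeps the set independent. We write $T_N^*$ for the size of its output. The \emph{Metropolis algorithm} can also undo its choices. It proposes to change the state of a random vertex, accepts every legal insertion, and accepts a removal with probability $1/\lambda$. The parameter $\lambda\ge1$ is the \emph{fugacity}, and $\log\lambda$ is the inverse temperature. When $\lambda$ increases with time the procedure is called \emph{simulated annealing}. On an Erd\H{o}s-R\'enyi (ER) graph of large mean degree, $T_N^*$ is about half of the independence number (see \cite{GM} and \cite{Frieze}). We ask how long these procedures need in order to do better.

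We have two reasons for asking. The first comes from large deviations. \cite{BGJM} proved a large deviation principle for the greedy algorithm on sparse ER graphs; see also \cite{Pittel} and \cite{Kolesnik}. They proposed to read the rate function as a measure of the complexity of the landscape of independent sets, and as a first step towards understanding the algorithms that move on it. Such a rate gives the cost of restarting one algorithm until it is lucky, as in \cite{MZ}. It is not clear a priori that it says anything about a dynamics that can go back and improve its set.

The second reason is that the Metropolis chain is a basic example of glassy dynamics, and its running time has been understood mainly through lower bounds. \cite{Jerrum} proved that on $G(N,1/2)$, from some initial state, it needs time $N^{\Omega(\log N)}$ to exceed the greedy size by a constant factor. \cite{CMZ} obtained superpolynomial bounds from the empty set for a wide range of temperatures, also in the presence of a planted solution. For sparse graphs, \cite{CE} proved that the independent sets shatter above the greedy size and deduced that mixing is exponentially slow. Rapid mixing holds at much smaller fugacities; see \cite{Schiller} for $\lambda=O(c^{-1/2})$. For annealing, \cite{Hajek} and \cite{HS} relate the cooling rate to the deepest well of a given landscape, and \cite{CMRW} construct hard instances. To our knowledge, the constant in the exponent was not known for ER graphs, either for hitting times or for the best cooling schedule.

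Sharp exponents are known for the random energy model, where the energies of different states are independent. See \cite{FIKP} for the spectral gap, \cite{Mathieu} for convergence from a uniform start, and \cite{BBG} and \cite{CW} for aging. The trap model of \cite{Bouchaud} gives the heuristic picture. In our problem the states are strongly dependent, and after a polynomial time the chain has read the whole graph.

In this article we find the exponents for ER graphs, from large constant mean degree $c$ up to $G(N,1/2)$. They are determined up to an error that vanishes as $c\to\infty$, for fugacities between $1$ and any fixed power of $c$. They are all explicit functions of the large deviation rate of the greedy algorithm. At constant temperature we obtain the hitting time of each size, the size at each time, and the mixing time. For annealing we solve the optimization over all non-adaptive, non-decreasing schedules in that range. None of them visits a large set with a better exponent than restarting the greedy algorithm, and ending at such a set costs the square of that time.

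The usual route to a lower bound is a bottleneck for the stationary measure. This does not give the right exponent here, because the chain is far from equilibrium and is delayed by wells other than the one it is looking for. We follow instead the law of the chain in the norm dual to its Dirichlet form, that is, its electrical energy. This energy measures how concentrated the law is among the wells, regardless of their depth. It increases slowly under the dynamics and, suitably normalized, it does not increase when the temperature is lowered. The last property is what allows us to treat arbitrary cooling schedules.

Section \ref{sec:main} defines the processes and states the results. Section \ref{sec:proof} proves them in four steps.

\section{Main Results}\label{sec:main}

\subsection{The greedy and Metropolis algorithms}

Let $G=G(N,p)$ with $p=p(N)\le 1/2$, and put
\[
q=1-p,\qquad c=Np,\qquad \ell=\log c,\qquad n=\frac{\ell}{\log(1/q)},\qquad V=n\ell .
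\]
For constant $c$ we have $n\sim N\log c/c$ and $V\sim N\log^2c/c$. For $p=1/2$ we have $n\sim\log_2N$ and $e^V=N^{(1+o(1))\log_2N}$.

Let $\Omega$ be the family of independent sets of $G$, and $\Omega_k$ the family of those of size $k$. The \emph{height} of $\sigma\in\Omega$ is
\[
h(\sigma)=|\sigma|/n-1 .
\]
For large $c$, the greedy set has height close to $0$ and a maximum independent set has height close to $1$. For a set of vertices $A$, let $F(A)$ be the set of vertices outside $A$ with no neighbor in $A$.

The (lazy) Metropolis kernel $P_\lambda$ is defined, for $\sigma\in\Omega$ and $v\in F(\sigma)$, by
\[
P_\lambda(\sigma,\sigma+v)=\frac1{2N},\qquad P_\lambda(\sigma+v,\sigma)=\frac1{2N\lambda},
\]
with the remaining mass on the diagonal. It is reversible for the hard-core measure $\pi_\lambda(\sigma)\propto\lambda^{|\sigma|}$. A \emph{cooling schedule} is a sequence $1\le\lambda_0\le\lambda_1\le\cdots$. It may depend on $G$, but not on the trajectory. The associated chain starts at $X_0=\emptyset$ and goes from $X_t$ to $X_{t+1}$ according to $P_{\lambda_t}$. We set
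\[
T_h=\min\{t:\ h(X_t)\ge h\}.
\]
For constant $\lambda$, let $\tmix(\sigma)$ be the first $t$ for which $P_\lambda^t(\sigma,\cdot)$ is within $1/4$ of $\pi_\lambda$ in total variation.

We say that a statement holds \emph{for large degree} if there is $c_0$, depending only on the fixed parameters of the statement, such that it holds with probability tending to one as $N\to\infty$ (w.h.p.) whenever $c_0\le c\le N/2$.

Our benchmark is the upper tail of $T_N^*$ on a typical graph. Let
\[
I(h)=h^2/2 .
\]

\begin{proposition}[Cost of restarts]\label{prop:greedy}
Fix $h\in(0,1)$ and $\delta>0$. For large degree,
\[
\Big|\frac1V\log\PP\big(T_N^*\ge(1+h)n\ \big|\ G\big)+I(h)\Big|\le\delta .
\]
\end{proposition}

\begin{remark}
The same estimate holds without conditioning on $G$. Indeed, $\PP(T_N^*\ge j+r)\le\binom Nrq^{jr+\binom r2}$, and $j=\lfloor n\rfloor$, $r=\lfloor hn\rfloor$ give the missing upper bound. So $I(h)\log^2c/c$ is the first-order form, for large $c$, of the upper tail rate of \cite{BGJM}.
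\end{remark}

\subsection{Time exponents at constant temperature}

For $\beta\ge0$ define $\varphi_\beta(y)=\beta y-I(y)$ and
\begin{equation}\label{eq:Theta}
\Theta(\beta,h)=I(h)+\max_{0\le y\le h}\varphi_\beta(y)=
\begin{cases}\beta h,&\text{if }h\le\beta,\\ (h^2+\beta^2)/2,&\text{if }h\ge\beta.\end{cases}
\end{equation}

\begin{theorem}[Constant temperature]\label{thm:metropolis}
Fix $\beta\ge0$, $h\in(0,1)$ and $\tau,\delta>0$, and let $\lambda_t\equiv c^\beta$. The following hold for large degree.
\begin{enumerate}
\item $\big|V^{-1}\log T_h-\Theta(\beta,h)\big|\le\delta$.
\item At time $t=\lfloor e^{\tau V}\rfloor$, with the convention $\tau/0=\infty$,
\[
\big|h(X_t)-\min\{\tau/\beta,\ \beta,\ 1\}\big|\le\delta .
\]
\item $\big|V^{-1}\log\tmix(\emptyset)-\min\{\beta^2,\beta\}\big|\le\delta$ and $\big|V^{-1}\log\max_\sigma\tmix(\sigma)-\beta\big|\le\delta$.
\end{enumerate}
\end{theorem}

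The proof is given in Section \ref{sec:proof}. If $c\to\infty$ with $N$, and in particular in the setting $p=1/2$ of \cite{Jerrum}, these are limits in probability.

By (2), the excess over the greedy size grows like $\log t/\log\lambda$ until it reaches its equilibrium value. By (3), for $0<\beta<1$ the chain started at the empty set equilibrates long before its worst-case mixing time.

Formula \eqref{eq:Theta} has the following heuristic reading, which the proof does not use.
\begin{itemize}
\item Each return of the chain to height $0$ acts as a new run of the greedy algorithm. So $e^{I(h)V}$ returns are needed to see height $h$.
\item A fraction $e^{-I(y)V}$ of these runs stop at a lower height $y$. Each of them holds the chain for a time $\lambda^{yn}=e^{\beta yV}$.
\end{itemize}

\subsection{Optimal simulated annealing}

\begin{theorem}[Cooling schedules]\label{thm:annealing}
Fix $B\ge1$, $h\in(0,1)$ and $\tau,\delta>0$. For large degree, uniformly over cooling schedules with values in $[1,c^B]$ and over deterministic times $t\le e^{\tau V}$:
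\begin{enumerate}
\item $T_h\ge e^{(I(h)-\delta)V}$;
\item $h(X_t)\le\sqrt\tau+\delta$.
\end{enumerate}
\end{theorem}

Both bounds are sharp by Theorem \ref{thm:metropolis}. The first is attained by $\lambda\equiv1$, and the second, for $\tau\le1$, by $\lambda\equiv c^{\sqrt\tau}$. So the least time needed for height $h$ is $e^{\tau V}$, with $\tau$ as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Procedure & $\tau$\\ \hline
Greedy algorithm with restarts & $h^2/2$\\
Best cooling schedule, keeping the best set visited & $h^2/2$\\
Best cooling schedule, returning the final set & $h^2$\\ \hline
\end{tabular}
\end{center}
Since $\Theta(\beta,h)$ is strictly increasing in $\beta$, every constant fugacity $c^\beta$ with $\beta>0$ has a strictly worse hitting exponent than restarts.

\begin{remark}[Scope]
The measure $\pi_\lambda$ is already concentrated near height $1$ when $\lambda=c$, so the range $[1,c^B]$ covers all equilibrium heights in $[0,1]$. We do not treat larger fugacities, reheating, or schedules that react to the trajectory. Our results concern large $c$ and say nothing about the transition near $c=e$ discussed by \cite{BGJM}.
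\end{remark}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Conventions and outline}

All fugacities lie in $[1,c^B]$ for a fixed $B\ge1$. The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on $B$. We first choose a small $\eta>0$, with $1/\eta$ an integer, in terms of the fixed parameters of the statement, and we put $\eps=\eta^3$. We then take $c_0$ large, and finally let $N\to\infty$.

Since $p\le\log(1/q)\le2p$, for $x\ge0$ we have
\begin{equation}\label{eq:basic}
\frac n\ell\,c^{1-x}\le Nq^{xn}\le\frac{2n}\ell\,c^{1-x},\qquad
\sum_{i\le xn}\binom Ni\le c^{xn}\Big(1+\frac1c\Big)^N\le e^{xV+n}.
\end{equation}
Also $n\ge\log(N/2)$ and $V\ge\log^2(N/2)$, so powers of $N$ are $e^{o(V)}$. We write $a\lesssim a'$ if $a\le\ell^{Cn}a'$, and $a\approx a'$ if $a\lesssim a'\lesssim a$. Such factors are negligible for large $c_0$, because $\ell^n=e^{V\log\ell/\ell}$.

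With $b=\lfloor\eps n\rfloor$, we use four sizes. In increasing order they are
\[
k_*=(1-3\eta)n,\quad k_-=\lceil(1-\eta)n\rceil,\quad k_0=(\eps^{-1}-2)b,\quad k_+=\lceil(1+\eta)n\rceil .
\]
Note that $(1-3\eps)n\le k_0\le(1-2\eps)n$. A \emph{well} is a connected component of $\{\sigma\in\Omega:|\sigma|\ge k_+\}$ under insertions and removals of one vertex. Finally let
\[
M(k)=c^kq^{k^2/2}=\exp\big\{\big(\tfrac12-I(k/n-1)\big)V\big\}.
\]

\medskip\noindent\textbf{Step 1.} \emph{Describe the landscape.} We count the sets of each size and show that every well is small. This is the only step that uses the randomness of $G$.

\medskip\noindent\textbf{Step 2.} \emph{Prove a Poincar\'e inequality.} It gives the upper bounds on hitting and mixing times.

\medskip\noindent\textbf{Step 3.} \emph{Bound the energy of the law of the chain.} It follows that the chain cannot quickly concentrate on a small family of sets, under any cooling schedule.

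\medskip\noindent\textbf{Step 4.} \emph{Optimize the parameters in the previous two steps.}

\subsection{Step 1: The landscape}

We use the following known fact about the independence number $\alpha$. For every $\gamma>0$ there is $d_\gamma$ such that, if $N'\to\infty$, $N'p\ge d_\gamma$ and $p\le1/2$, then w.h.p.
\begin{equation}\label{eq:frieze}
\alpha(G(N',p))\ge(2-\gamma)\frac{\log(N'p)}{\log(1/q)} .
\end{equation}
This is due to \cite{Frieze} for $p=o(1)$ and to \cite{GM} for constant $p$. The general case follows by taking subsequences and using monotonicity in $p$.

\begin{proposition}\label{prop:landscape}
For large degree, $G$ has the following properties.
\begin{enumerate}
\item[(G1)] $\frac12Nq^{|A|}\le|F(A)|\le2Nq^{|A|}$ for every set of vertices $A$ with $|A|\le(1-\eps)n$.
\item[(G2)] $\alpha(G)\le(2+\eps)n$ and $|\Omega_k|\le M(k)e^{\eps V}$ for all $k$. Moreover $|\Omega_k|\ge M(k)e^{-\eps V}$ for $n/2\le k\le(2-\eps)n$.
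\item[(G3)] Every well has at most $e^{\eta V}$ elements.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{(G1).} The variable $|F(A)|$ is Binomial with parameters $N-|A|\ge0.9N$ and $q^{|A|}$. By Chernoff's bound it leaves the stated interval with probability at most $2\exp(-Nq^{|A|}/20)$. By \eqref{eq:basic}, $Nq^{|A|}\ge c^\eps n/\ell\ge60V$, and there are at most $e^{V+n}$ sets $A$. A union bound proves (G1).

Choosing vertices one at a time, (G1) shows that for $|A|+r\le(1-\eps)n$,
\begin{equation}\label{eq:count}
\#\{\text{independent $r$-subsets of }F(A)\}\approx\frac{N^r}{r!}q^{|A|r+\binom r2}\approx c^rq^{|A|r+r^2/2}=\frac{M(|A|+r)}{M(|A|)} .
\end{equation}
In the same way, for $j\le(1-\eps)n$ and $\sigma\in\Omega_j$,
\begin{equation}\label{eq:greedyprob}
\PP(\text{the first $j$ greedy vertices form }\sigma\mid G)\approx 1/M(j).
\end{equation}

\emph{(G2).} For $k\le3n$ we have $\EE|\Omega_k|=\binom Nkq^{\binom k2}\lesssim M(k)$, and Markov's inequality gives the upper bound. That bound is less than one for $k>(2+\eps)n$, so no larger independent set exists.

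For the lower bound put $\gamma=\eps/10$. Let $y\in[\eps,1]$ be a multiple of $\gamma$, and run the greedy algorithm for $j=\lfloor(1-y)n\rfloor$ steps. By (G1), w.h.p.\ at least $c^y/(2p)$ vertices can still be inserted, and the edges among them have not been examined. By \eqref{eq:frieze} they contain w.h.p.\ an independent set of size at least $(2y-\gamma)n$. So w.h.p.\ $G$ is such that this event has conditional probability at least $1/2$.

By \eqref{eq:greedyprob}, the number of $\sigma\in\Omega_j$ having such an extension is then $\gtrsim M(j)$. A $k$-set has at most $2^k$ subsets, so $|\Omega_k|\gtrsim M(j)$ for $j\le k\le j+(2y-\gamma)n$. Given $k$, take the least admissible $y\ge|k/n-1|+2\gamma$. Then $k$ is in this range and $I(y)\le I(k/n-1)+\eps/2$, which gives the claim.

\emph{(G3).} We use the forbidden structure of \cite{Wein}, which refines those of \cite{GS} and \cite{RV}. Let $r=\lfloor\eta n/2\rfloor$ and $J=18/\eta^2$. Consider sequences $\sigma_0,\dots,\sigma_J\in\Omega_{k_+}$ in which each $\sigma_i$, $i\ge1$, has exactly $r$ vertices outside $U_i=\sigma_0\cup\dots\cup\sigma_{i-1}$. The $r(k_+-r)$ pairs between $\sigma_i\setminus U_i$ and $\sigma_i\cap U_i$ are non-edges, and they are different for different $i$. The expected number of such sequences is at most
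\[
\binom N{k_+}\Big[2^{(J+2)n}\,c^re^n\,c^{-(1+\eta/2)r}\Big]^J\le e^{2V+n}\,e^{-J\eta^2V/6}\longrightarrow0 .
\]

Suppose that there is none. Take a well and a set $\sigma_0$ of size $k_+$ in it. Given $\sigma_0,\dots,\sigma_{i-1}$, suppose that some member of the well has at least $r$ vertices outside $U_i$. Along a path in the well from $\sigma_0$ to that member, some set has exactly $r$ such vertices. Deleting vertices of $U_i$ from it, we obtain a valid $\sigma_i$ of size $k_+$.

This construction must fail for some $i\le J$. Every member of the well then has fewer than $r$ vertices outside $U_i$. So the well has at most $2^{(J+2)n}e^{\eta V/2+n}\le e^{\eta V}$ members.
\end{proof}

From now on we fix an arbitrary sequence of graphs satisfying (G1)--(G3), and an arbitrary sequence of schedules and times. Probabilities refer only to the algorithms. Since the sequences are arbitrary, all our estimates are uniform. We record three consequences of (G1) and (G2):
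\begin{gather}
|F(\sigma)|\ge4c^\eps n\ \text{ if }|\sigma|\le k_0,\qquad |F(\sigma)|\le c^{3\eps}n/4\ \text{ if }|\sigma|\ge k_0,\label{eq:F}\\
\#\{\sigma\in\Omega:h(\sigma)\ge h\}\le e^{(1/2-I(h)+\eta)V}\quad\text{for }h\ge0.\label{eq:high}
\end{gather}

\begin{proof}[Proof of Proposition \ref{prop:greedy}]
Let $k=\lceil(1+h)n\rceil$. If $T_N^*\ge k$, the first $k_0$ greedy vertices form a subset of a member of $\Omega_k$. By \eqref{eq:greedyprob} this has probability $\lesssim|\Omega_k|/M(k_0)$.

Conversely, by (G1) and \eqref{eq:F}, the first $k$ vertices form a given member of $\Omega_k$ with probability at least
\[
k!\,(c^{3\eps}n)^{-(k-k_0)}\prod_{i<k_0}(2Nq^i)^{-1}\gtrsim e^{-6\eps V}/M(k_0).
\]
These events are disjoint. We conclude by (G2), since $M(k_0)=e^{(1/2+O(\eps))V}$.
\end{proof}

\subsection{Step 2: A Poincar\'e inequality}

For $g:\Omega\to\mathbb R$, let $\bar g$ be its average over $\Omega_{k_0}$ and put
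\[
s_j=\sum_{\sigma\in\Omega_j}(g(\sigma)-\bar g)^2,\qquad d_j=\sum_{\sigma\in\Omega_j}\sum_{v\in\sigma}(g(\sigma)-g(\sigma-v))^2 .
\]

\begin{proposition}\label{prop:poincare}
For all $g$, all $j$ and all $\lambda\in[1,c^B]$,
\[
\lambda^{j\wedge k_0}s_j\le e^{C\eps V}\sum_{i\le j\vee k_0}\lambda^id_i .
\]
\end{proposition}

\begin{proof}
The main case is $j=k_0$. We argue by induction over common subsets, in the spirit of the local-to-global method for high-dimensional expanders (see \cite{AL}). Working with blocks of $b$ vertices keeps the number of induction steps bounded.

For $j\in\{0,b,\dots,k_0-b\}$, choose $\rho$ uniformly in $\Omega_j$. Then choose $\sigma,\sigma'$ independently and uniformly among the members of $\Omega_{k_0}$ that contain $\rho$. Let $D_j=\EE(g(\sigma)-g(\sigma'))^2$. By \eqref{eq:count}, each possible triple $(\rho,\sigma,\sigma')$ has probability $\approx M(j)/M(k_0)^2$. We claim that
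\begin{equation}\label{eq:blocks}
D_j\lesssim D_{j+b}\qquad\text{for }j\le k_0-2b .
\end{equation}

Given the triple, choose independently uniform $b$-subsets $A\subset\sigma\setminus\rho$ and $A'\subset\sigma'\setminus\rho$. Next choose a uniform independent $b$-subset $Z$ of $F(\rho\cup A\cup A')$. Finally choose $\zeta\supset\rho\cup A\cup Z$ and $\zeta'\supset\rho\cup A'\cup Z$ independently and uniformly in $\Omega_{k_0}$. We compare $g$ along $\sigma,\zeta,\zeta',\sigma'$. It suffices to show that each of the triples
\[
(\rho\cup A,\sigma,\zeta),\qquad(\rho\cup Z,\zeta,\zeta'),\qquad(\rho\cup A',\sigma',\zeta')
\]
takes any given value with probability $\lesssim M(j+b)/M(k_0)^2$.

Write $R_i=M(j+(i+1)b)/M(j+ib)$, and note that $R_0R_2=R_1^2$. By \eqref{eq:count}, given $\rho$, each value of $A$ or of $A'$ has probability $\approx1/R_0$. Given the earlier choices, each value of $Z$ has probability $\lesssim1/R_2$, because $|\rho\cup A\cup A'|\le j+2b$. Each value of $\zeta$ or $\zeta'$ has probability $\approx M(j)R_0R_1/M(k_0)$.

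A value of the first triple leaves at most $4^n$ choices of $(\rho,Z)$. It then leaves $\lesssim R_1$ choices of $A'$, which must be an independent subset of $F(\rho\cup Z)$. So its probability is
\[
\lesssim\frac1{M(j)}\cdot\frac{M(j)}{M(k_0)}\cdot\frac{R_1}{R_0}\cdot\frac1{R_2}\cdot\frac{M(j)R_0R_1}{M(k_0)}=\frac{M(j+b)}{M(k_0)^2}.
\]
The third triple is symmetric. A value of the second leaves at most $8^n$ choices of $(\rho,A,A')$, so its probability is
\[
\lesssim\frac1{M(j)R_0^2R_2}\Big(\frac{M(j)R_0R_1}{M(k_0)}\Big)^2=\frac{M(j+b)}{M(k_0)^2}.
\]
This proves \eqref{eq:blocks}, and hence $D_0\le\ell^{Cn/\eps}D_{k_0-b}$.

Now $D_0=2s_{k_0}/|\Omega_{k_0}|$. Also $D_{k_0-b}\le4\EE(g(\sigma)-g(\rho))^2$, where each pair $\rho\subset\sigma$ has probability $\approx1/|\Omega_{k_0}|$. Join each such pair by a path of $b$ insertions. By \eqref{eq:basic}, a given insertion belongs to at most $2^ne^{\eps V+n}$ of these paths. The Cauchy--Schwarz inequality gives
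\[
s_{k_0}\le e^{3\eps V}\sum_{k_0-b<i\le k_0}d_i .
\]
As $\lambda^b\le e^{B\eps V}$, the case $j=k_0$ follows.

For the other sizes, summing over the insertions from $\Omega_{j-1}$ to $\Omega_j$ gives
\begin{equation}\label{eq:levels}
s_{j-1}\min_{\Omega_{j-1}}|F|\le2d_j+2js_j,\qquad js_j\le2d_j+2s_{j-1}\max_{\Omega_{j-1}}|F| .
\end{equation}
By \eqref{eq:F}, we get $s_{j-1}\le d_j+s_j$ for $j\le k_0$, and $s_j\le d_j+c^{3\eps}s_{j-1}$ for $j>k_0$. Iterating from $k_0$, at most $2n$ times in either direction, completes the proof.
\end{proof}

For $k\ge k_0$, the chain \emph{capped at $k$} lives on the sets of size at most $k$ and rejects insertions from $\Omega_k$. It agrees with the original chain until the latter reaches size $k$. Its stationary law $\pi^{(k)}_\lambda$ is $\pi_\lambda$ conditioned on $|\sigma|\le k$. Its Dirichlet form is $(2N\lambda)^{-1}\sum_{i\le k}\lambda^id_i$, divided by the total weight $\sum_{i\le k}\lambda^i|\Omega_i|$.

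By Proposition \ref{prop:poincare}, $\sum_{j\le k}\lambda^js_j\le\lambda^{k-k_0}e^{C\eps V}\sum_{i\le k}\lambda^id_i$. So for $\lambda=c^\beta$ and $k=(1+h)n$, the spectral gap of the capped chain satisfies
\begin{equation}\label{eq:gap}
\mathrm{gap}\ge e^{-(\beta h+\eta)V}.
\end{equation}
The chain is lazy and its stationary probabilities are at least $(2\lambda)^{-N}$. Therefore, from any initial state, its law after $e^{(\beta h+2\eta)V}$ steps is $(1+o(1))\pi_\lambda^{(k)}$ at every point.

\subsection{Step 3: The energy estimate}

We use the reversible weights
\[
w_\lambda(\sigma)=e^{-V/2}\lambda^{|\sigma|-k_*},
\]
which are not normalized to have mass one. By (G2), for $\lambda=c^\beta$ and $k=(1+y)n$,
\begin{equation}\label{eq:weights}
w_\lambda(\Omega_k)=e^{(\varphi_\beta(y)+O(\eta))V}\qquad\text{if }-\tfrac12\le y\le1-\eps,
\end{equation}
and the upper bound holds for every $k$. The corresponding Dirichlet form is
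\[
\cE_\lambda(g)=\sum_\sigma w_\lambda(\sigma)g(\sigma)\,(g-P_\lambda g)(\sigma)=\frac{e^{-V/2}}{2N}\sum_i\lambda^{i-1-k_*}d_i .
\]
The \emph{energy} of a signed measure $\xi$ on $\Omega$ of total mass zero is
\[
\|\xi\|_\lambda^2=\max_g\{2\xi(g)-\cE_\lambda(g)\}=\max_{g\text{ non-constant}}\frac{\xi(g)^2}{\cE_\lambda(g)} .
\]
The first maximum is attained at the \emph{potential} of $\xi$, the solution $g_\xi$ of $w_\lambda\cdot(g-P_\lambda g)=\xi$, which is unique up to a constant. The norm comes from the inner product $\langle\xi,\xi'\rangle=\xi'(g_\xi)$.

The first lemma relates energy to concentration.

\begin{lemma}\label{lem:norm}
Let $\mu,\nu$ be probability measures on $\{\sigma:|\sigma|\ge k_-\}$ with $\max\nu\le Qe^{-V/2}$, and let $\lambda\in[1,c^B]$.
\begin{enumerate}
\item If also $\max\mu\le Qe^{-V/2}$, then $\|\mu-\nu\|_\lambda^2\le Qe^{\eta V}$.
\item For $\cA\subset\Omega$ and $a=|\cA|e^{-V/2+C\eta V}$, we have $\mu(\cA)\le Qa+\|\mu-\nu\|_\lambda\sqrt a$.
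\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Jensen's inequality, Proposition \ref{prop:poincare} and $k_-\ge k_*+1$,
\[
(\mu(g)-\bar g)^2\le Qe^{-V/2}\sum_{j\ge k_-}s_j\le Qe^{C\eps V}\cE_\lambda(g).
\]
The same holds for $\nu$.

(2) Let $\cA'$ be the union of $\cA$ and of all the wells that meet it. By (G3), $|\cA'|\le|\cA|e^{\eta V}$. A transition between $\cA'$ and its complement involves only sets of size at most $k_+$. Hence
\[
\cE_\lambda(\mathbf 1_{\cA'})\le|\cA'|e^{-V/2}\lambda^{k_+-k_*}\le a .
\]
Now use $\mu(\cA')\le\nu(\cA')+\|\mu-\nu\|_\lambda\,\cE_\lambda(\mathbf 1_{\cA'})^{1/2}$.
\end{proof}

The second lemma bounds the growth of the energy at a fixed temperature. It rests on the conservation equation for stopping rules (see \cite{LW}).

\begin{lemma}\label{lem:growth}
Let $U\le U'$ be stopping times with $\EE[U'-U]<\infty$, between which a process $X$ moves according to $P_\lambda$. Let $\mu,\mu'$ be the laws of $X_U,X_{U'}$, and let $\nu$ be uniform on a non-empty $\Omega_k$. Then
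\[
\|\mu'-\nu\|_\lambda^2\le\|\mu-\nu\|_\lambda^2+\frac{2\,\EE[U'-U]}{w_\lambda(\Omega_k)} .
\]
\end{lemma}

\begin{proof}
Let $w_\lambda(\sigma)g(\sigma)$ be the expected number of visits to $\sigma$ during $[U,U')$. Counting arrivals and departures and using reversibility, $\mu-\mu'=w_\lambda\cdot(g-P_\lambda g)$. So $g$ is a potential of $\mu-\mu'$. Since $g\ge0$,
\[
\|\mu'-\nu\|_\lambda^2-\|\mu-\nu\|_\lambda^2=(2\nu-\mu-\mu')(g)\le2\nu(g)\le\frac{2\,\EE[U'-U]}{w_\lambda(\Omega_k)} .\qedhere
\]
\end{proof}

The third lemma handles a change of temperature. Raising $\lambda$ increases the conductances above $k_*$, which lowers the energy. We must check that the loss below $k_*$ does not outweigh this gain.

\begin{lemma}\label{lem:cooling}
If $\xi$ is supported on $\{|\sigma|\ge k_-\}$, then $\|\xi\|_\lambda$ is non-increasing in $\lambda\in[1,c^B]$.
\end{lemma}

\begin{proof}
Let $g$ be the potential of $\xi$ at $\lambda$. Differentiating the maximum that defines the energy, we see that it suffices to prove
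\begin{equation}\label{eq:mean}
\sum_i(i-1-k_*)\lambda^id_i\ge0 .
\end{equation}

Let $1\le j\le k_-$. Replacing $g$ by $\bar g$ on all sets of size less than $j$ does not change $\xi(g)$, so it cannot decrease $\cE_\lambda(g)$. This means that
\[
\sum_{i\le j}\lambda^id_i\le u_j:=\lambda^jjs_j .
\]
In particular $d_j\le js_j$. On $\Omega_{j-1}$ we have $|F|\ge c^\eta n/(2\ell)$. The first inequality of \eqref{eq:levels} then gives $u_{j-1}\le8\ell c^{-\eta}u_j\le c^{-\eta/2}u_j$.

Put $j_*=k_--\lceil\eta n\rceil$. By Proposition \ref{prop:poincare} and $\eps=\eta^3$,
\[
\sum_{i\le j_*}\lambda^id_i\le e^{-\eta^2V/2}u_{k_-}\le e^{(C\eps-\eta^2/2)V}\sum_i\lambda^id_i\le\eta\sum_i\lambda^id_i .
\]
So the mean of $i-1$ under the weights $\lambda^id_i$ is at least $(1-\eta)j_*\ge k_*$. This is \eqref{eq:mean}.
\end{proof}

\begin{definition}
A random element $Y$ of $\Omega$, depending on $N$, is \emph{$m$-spread} if $\PP(Y\in\cA)\to0$ uniformly over the deterministic families $\cA\subset\Omega$ with $|\cA|\le e^{(1/2-m)V}$.
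\end{definition}

At most $e^{(1/2-m)V}$ values have probability greater than $e^{-(1/2-m)V}$. So an $m$-spread variable takes w.h.p.\ a value whose probability is at most $e^{-(1/2-m)V}$.

Let $\theta$ be the first time at which $|X_t|=k_0$. The next lemma controls the initial climb and the excursions to small sizes.

\begin{lemma}\label{lem:start}
The following hold for any fugacities $\lambda_t\ge1$, even if they depend on the past trajectory.
\begin{enumerate}
\item The expected time to reach a size $k\le k_0$ from below is at most $2N^2$.
\item $\PP(t\ge\theta,\ |X_t|<k_-)\le2e^{-\eps\eta V/2}$ for every $t$.
\item $X_\theta$ is $\eta$-spread.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq:F}, below $k_0$ the size has drift at least $1/(2N)$.

(2) Let $z=c^\eps$ and $\psi(\sigma)=z^{(k_0-|\sigma|)_+}$. By \eqref{eq:F}, the drift of $\psi$ is at most $-zn\psi/(2N)$ below $k_0$. Elsewhere $\psi=1$ and the drift is at most $zn/(2N)$. In both cases it is at most $\frac{zn}{2N}(2-\psi)$, and $zn\le N$. By induction the conditional mean of $\psi$ stays at most $2$ after $\theta$. Apply Markov's inequality, with $k_0-k_-\ge\eta n/2$.

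(3) Call a step that changes the state a \emph{move}. Each move before $\theta$ is a removal with conditional probability at most $1/z$. The probability of $b$ removals among the first $2n$ such moves is at most $4^nz^{-b}=o(1)$. Otherwise $\theta$ occurs within $2n$ moves, with fewer than $b$ removals.

Suppose that this happens and that $X_\theta=\sigma$. Number the vertices of $\sigma$ as $i=0,\dots,k_0-1$ in the order of their last insertion. Vertex $i$ is inserted into a set of size at most $i+b$, and an inserted vertex is uniform among the available ones. Summing over the orders and over the positions of these moves, (G1) bounds the probability by
\[
4^nk_0!\prod_{i<k_0}\frac2{Nq^{i+b}}\lesssim\frac{e^{\eps V}}{M(k_0)} .
\]
So the probability is at most $e^{-(1/2-2\eps)V}$, and $2\eps<\eta$.
\end{proof}

We can now prove the main estimate.

\begin{proposition}\label{prop:spread}
There is $C_0=C_0(B)\ge1$ with the following property. Consider a cooling schedule in $[1,c^B]$ and deterministic times $t_0\le t_1\le t_0+e^{\tau V}$, where $\tau\ge0$. Suppose that $\lambda_{t_0}\ge c^\beta$ with $\beta\ge0$, and that $X_{t_0\vee\theta}$ is $m$-spread. Let $y\in[0,1-\eps]$ and
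\[
m'=\max\{m,\ I(y),\ \tau-\varphi_\beta(y)\}+C_0\eta .
\]
Then, uniformly over the families $\cA\subset\{|\sigma|\ge k_-\}$ with $|\cA|\le e^{(1/2-m')V}$, w.h.p.\ the chain does not visit $\cA$ during $[t_0\vee\theta,\,t_1\vee\theta]$. Moreover $X_{t_1\vee\theta}$ is $m'$-spread.
\end{proposition}

\begin{proof}
The last assertion follows from the first and Lemma \ref{lem:start}(2).

We first arrange that the temperature does not change while the set is small. Call $t$ \emph{regular} if $t\ge\theta$ and $|X_t|\ge k_-$. For $t\ge\theta$, let $r(t)$ be the last regular time up to $t$. Consider the modified process which, at each time $t\ge\theta$, uses $\lambda_{r(t)}$ instead of $\lambda_t$.

Put $a_s=1/\lambda_{s-1}-1/\lambda_s\ge0$, so that $\sum_sa_s\le1$. In the natural coupling, the two processes separate at step $t$ with conditional probability at most $\sum_{r(t)<s\le t}a_s$. The term $a_s$ occurs only if $s>\theta$ is not regular, and then only until the next regular time. By Lemma \ref{lem:start}(1) and (2), the probability that they ever separate is at most
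\[
\sum_sa_s\cdot2e^{-\eps\eta V/2}\cdot2N^2=o(1).
\]
We may therefore take $X$ to be the modified process.

Put $S=t_0\vee\theta$. We condition on the event that $S$ is regular and that $X_S$ takes a value of probability at most $e^{-(1/2-m)V}$. This event is determined at time $S$ and holds w.h.p. Let $T$ be the first time from $S$ on at which $X$ is in $\cA$. For $t_0\le s\le t_1$ define
\[
U_s=T\wedge\min\{t\ge s:\ t\text{ is regular}\},
\]
and let $\mu_s$ be the law of $X_{U_s}$. Then $U_{t_0}=S$, and every $\mu_s$ is supported on $\{|\sigma|\ge k_-\}$. Also $\EE[U_{t_1}-S]\le e^{\tau V}+2N^2$ by Lemma \ref{lem:start}(1). We have $U_{s+1}>U_s$ only if $s$ is regular and $U_s=s$. In that case all the steps from $U_s$ to $U_{s+1}$ use $P_{\lambda_s}$.

Let $\nu$ be uniform on $\Omega_k$, where $k=\lfloor(1+y)n\rfloor$. Lemmas \ref{lem:cooling} and \ref{lem:growth} give
\[
\|\mu_{s+1}-\nu\|^2_{\lambda_{s+1}}\le\|\mu_{s+1}-\nu\|^2_{\lambda_s}\le\|\mu_s-\nu\|^2_{\lambda_s}+\frac{2\,\EE[U_{s+1}-U_s]}{w_{c^\beta}(\Omega_k)} .
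\]
We sum over $s$. The initial energy is bounded by Lemma \ref{lem:norm}(1), since $\max\mu_{t_0}\le2e^{-(1/2-m)V}$ and $\max\nu\le e^{-(1/2-I(y)-\eta)V}$. With \eqref{eq:weights} we obtain
\[
\|\mu_{t_1}-\nu\|^2_{\lambda_{t_1}}\le e^{C\eta V}\big(e^{mV}+e^{I(y)V}+e^{(\tau-\varphi_\beta(y))V}\big).
\]
If $C_0$ is large enough, Lemma \ref{lem:norm}(2) shows that $\mu_{t_1}(\cA)\to0$. Finally, $T\le t_1\vee\theta$ implies $X_{U_{t_1}}\in\cA$.
\end{proof}

\subsection{Step 4: The exponents}

Let $\lambda=c^\beta$ and fix $\gamma>0$. By \eqref{eq:weights} and (G2), if $\eta$ is small enough then
\begin{equation}\label{eq:equilibrium}
\pi_\lambda\big(|h(\sigma)-\min\{\beta,1\}|>\gamma\big)\longrightarrow0,
\end{equation}
uniformly in $\beta\in[0,B]$. Below, $\gamma$ always denotes a small constant chosen before $\eta$.

\begin{proof}[Proof of Theorem \ref{thm:metropolis}]
Take $B=\beta\vee1$.

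\emph{Lower bound in (1).} We may assume $\delta<\Theta(\beta,h)$. Let $y=\min\{\beta,h-\gamma\}$, with $\gamma<h$ so small that $\varphi_\beta(y)\ge\max_{[0,h]}\varphi_\beta-\delta/2$. By Lemma \ref{lem:start}(3), Proposition \ref{prop:spread} applies with $t_0=0$, $m=\eta$ and time exponent $\Theta(\beta,h)-\delta$. It gives
\[
m'\le\max\{\eta,\ I(h-\gamma),\ I(h)-\delta/2\}+C_0\eta\le I(h)-\eta .
\]
By \eqref{eq:high}, w.h.p.\ no set of height at least $h$ is visited up to time $e^{(\Theta(\beta,h)-\delta)V}$.

\emph{Upper bound in (1).} Cap the chain at $k=\lceil(1+h)n\rceil$. By \eqref{eq:weights},
\[
\pi_\lambda^{(k)}(\Omega_k)\ge\exp\Big\{\Big(\varphi_\beta(h)-\max_{[0,h]}\varphi_\beta-C\eta\Big)V\Big\}.
\]
By \eqref{eq:gap}, each block of $e^{(\beta h+3\eta)V}$ steps ends in $\Omega_k$ with at least half this probability, whatever its starting point. Since $\beta h-\varphi_\beta(h)=I(h)$, we get $\EE T_h\le e^{(\Theta(\beta,h)+C\eta)V}$. Markov's inequality concludes.

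\emph{Worst-case mixing.} The upper bound follows from \eqref{eq:gap} with $k=\alpha(G)\le(2+\eps)n$.

For the lower bound, (G2) and (G3) provide two sets of size $k=\lfloor(2-\gamma)n\rfloor$ in different wells. Let $\sigma$ be either of them. To leave its well, the chain must visit a member $\zeta$ of that well of size $k_+$. By reversibility $P_\lambda^s(\sigma,\zeta)\le\lambda^{k_+-k}$ for every $s$. So the chain leaves by time $t$ with probability at most $te^{\eta V}\lambda^{k_+-k}$. For $t\le e^{(\beta-\delta)V}$ the two laws are therefore asymptotically singular, and they cannot both be within $1/4$ of $\pi_\lambda$.

\emph{Mixing from the empty set.} For every fixed $h'\in(0,\min\{\beta,1\})$, part (1) shows that w.h.p.\ the chain stays below height $h'$ up to time $e^{(\beta h'-\gamma)V}$. With \eqref{eq:equilibrium} this gives the lower bound. For $\beta\ge1$ the upper bound is the worst-case one.

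For $\beta<1$, cap the chain at height $h'=\beta+\gamma<1$. The capped chain is within $o(1)$ of its stationary law at time $e^{(\beta h'+3\eta)V}$. By \eqref{eq:equilibrium}, that law is within $o(1)$ of $\pi_\lambda$. On the other hand $\Theta(\beta,h')=\beta h'+\gamma^2/2$, so by (1) the cap has w.h.p.\ not been reached by then. The distance to equilibrium is non-increasing in time. Hence, for $\beta<1$ and each fixed $\tau'>\beta^2$,
\begin{equation}\label{eq:tv}
\|P_\lambda^t(\emptyset,\cdot)-\pi_\lambda\|_{\mathrm{TV}}\longrightarrow0\qquad\text{for }t\ge\lfloor e^{\tau'V}\rfloor .
\end{equation}
This completes (3).

\emph{Upper bound in (2).} Let $h_*=\min\{\tau/\beta,\beta,1\}$. If $h_*=1$, use (G2). If $h_*=\tau/\beta<1$, use (1), since $\Theta(\beta,h')\ge\beta h'>\tau$ for $h'>h_*$. In the remaining case $\beta<1$ and $\tau>\beta^2$, and we use \eqref{eq:tv} and \eqref{eq:equilibrium}.

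\emph{Lower bound in (2).} Let $\mu$ be the law of $X_\theta$, conditioned to take a value of probability at most $e^{-(1/2-\eta)V}$. Let $y=\min\{h_*,1-\eps\}$, and let $\nu$ be uniform on $\Omega_k$, $k=\lfloor(1+y)n\rfloor$. Write $f=\mu/w_\lambda$ and $f'=\nu/w_\lambda$, and let $|\cdot|_2$ be the norm of $L^2(w_\lambda)$.

The spectrum of $P_\lambda$ lies in $[0,1]$, where $(1-x)x^{2u}\le1/u$. By the spectral theorem, Lemma \ref{lem:norm}(1) and \eqref{eq:weights}, for $u\ge t/2$,
\[
|P_\lambda^uf|_2\le|P_\lambda^u(f-f')|_2+|f'|_2\le\frac{\|\mu-\nu\|_\lambda}{\sqrt u}+\frac1{\sqrt{w_\lambda(\Omega_k)}}\le e^{(-\varphi_\beta(h_*)/2+C\eta)V}.
\]
In the last inequality we used $\tau\ge\beta h_*$.

Let $\cA=\{h(\sigma)\le h_*-\delta\}$. Since $h_*\le\beta$, \eqref{eq:weights} gives $w_\lambda(\cA)\le e^{(\varphi_\beta(h_*)-\delta^2/2+C\eta)V}$. By Cauchy--Schwarz, $\mu P_\lambda^u(\cA)\le e^{-(\delta^2/4-C\eta)V}$. Finally $\theta\le N^3$ w.h.p., so
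\[
\PP(X_t\in\cA)\le o(1)+\sum_{s\le N^3}\mu P_\lambda^{t-s}(\cA)\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:annealing}]
For (1), we may assume $\delta<I(h)$. Apply Proposition \ref{prop:spread} with $t_0=0$, $m=\eta$, $\beta=y=0$ and time exponent $I(h)-\delta$, and use \eqref{eq:high}.

For (2), put $a=\sqrt\tau$. By (G2) we may assume $a<1$, and then $a+\delta<1$. Let
\[
H=a+\delta/2,\qquad K=\lceil100/\delta^2\rceil,\qquad \beta_i=ia/K,\qquad m_i=I(H)+iC_0\eta .
\]
We choose $\eta$ after $K$, so that $\eta\le I(H)$ and $m_{K+1}+\eta\le I(H+1/K)$. For $0\le i\le K$ let
\[
t_i=t\wedge\inf\{s:\lambda_s\ge c^{\beta_i}\}.
\]
We prove by induction that $X_{t_i\vee\theta}$ is $m_i$-spread. For $i=0$ this follows from Lemma \ref{lem:start}(3).

Let $i<K$, and assume $t_{i+1}>t_i$, since otherwise there is nothing to prove. All fugacities used during the stage $[t_i,t_{i+1})$ lie between $c^{\beta_i}$ and $c^{\beta_{i+1}}$. Set
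\[
\tau_i=I(H)+I(\beta_i)=\beta_iH+(H-\beta_i)^2/2\ge\beta_iH+\delta^2/8 .
\]

\emph{Short stages.} If $t_{i+1}-t_i\le e^{\tau_iV}$, apply Proposition \ref{prop:spread} with $\beta=y=\beta_i$. Since $\tau_i-\varphi_{\beta_i}(\beta_i)=I(H)$, it shows that $X_{t_{i+1}\vee\theta}$ is $m_{i+1}$-spread.

\emph{Long stages.} Suppose that $t_{i+1}-t_i>e^{\tau_iV}$. We show that the chain comes close enough to equilibrium to be spread again. By the same application of Proposition \ref{prop:spread} and by \eqref{eq:high}, w.h.p.\ the height stays below $H+1/K$ during the first $\lfloor e^{\tau_iV}\rfloor$ steps of the stage. At a cost $o(1)$ in total variation, we may cap the chain at $k=\lceil(1+H+1/K)n\rceil$ during those steps. By \eqref{eq:gap}, all the capped kernels involved have spectral gap at least
\[
\kappa=e^{-(\beta_iH+2/K+2\eta)V}\ge e^{-(\tau_i-\delta^2/16)V}.
\]

For probability measures $\mu,\pi$ put $\chi(\mu,\pi)=\sum_\sigma\mu(\sigma)^2/\pi(\sigma)$. We take for $\mu$ the law of the chain and for $\pi$ the stationary law of the kernel in use. A capped step takes $\chi$ to at most $\kappa+(1-\kappa)\chi$, and an uncapped step does not increase it. Raising the fugacity from $\lambda$ to $\lambda'$ multiplies $\chi$ by at most $(\lambda'/\lambda)^{3n}$. The product of these factors over the stage is at most $e^{3V/K}$.

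Divide $\chi$ by the product of the factors accumulated so far. The quotient obeys the same bounds under capped and uncapped steps, and it is initially at most $(2c)^N$. So it is at most $2$ at the end of the capped period. By \eqref{eq:equilibrium}, removing the cap from $\pi$ multiplies it by at most $2$. Hence the law of $X_{t_{i+1}}$ is within $o(1)$ of a law $\mu$ such that
\[
\chi(\mu,\pi_\lambda)\le4e^{3V/K}\qquad\text{for some }\lambda=c^\beta\text{ with }0\le\beta\le a .
\]

Now let $|\cA|\le e^{(1/2-I(H))V}$. Splitting $\cA$ at height $H$ and using \eqref{eq:weights},
\[
w_\lambda(\cA)\le w_\lambda\big(h(\sigma)\ge H\big)+|\cA|e^{(-1/2+\beta H+C\eta)V}\le e^{(\varphi_\beta(H)+C\eta)V}.
\]
Also $w_\lambda(\Omega)\ge e^{(\varphi_\beta(\beta)-C\eta)V}$ and $\varphi_\beta(\beta)-\varphi_\beta(H)\ge\delta^2/8$. By Cauchy--Schwarz,
\[
\mu(\cA)^2\le\chi(\mu,\pi_\lambda)\,\pi_\lambda(\cA)\le4e^{(3/K-\delta^2/8+C\eta)V}\longrightarrow0 .
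\]
As $\theta\le t_{i+1}$ w.h.p., the variable $X_{t_{i+1}\vee\theta}$ is $I(H)$-spread, and in particular $m_{i+1}$-spread. This completes the induction.

\emph{The last stage.} If $t_K<t$, then $\lambda_s\ge c^a$ for $s\ge t_K$. Apply Proposition \ref{prop:spread} on $[t_K,t]$ with $\beta=y=a$. Since $\tau-\varphi_a(a)=I(a)\le I(H)$, the variable $X_{t\vee\theta}$ is $m_{K+1}$-spread. This is also true if $t_K=t$. By \eqref{eq:high}, w.h.p.\ its height is less than $H+1/K\le a+\delta$. Before $\theta$ the height is negative, so $h(X_t)\le\sqrt\tau+\delta$ w.h.p.
\end{proof}

\end{document}
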